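\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle#1|}
\newcommand\oprod[2]{|#1\rangle\langle#2|}
\newcommand\iprod[2]{\langle#1|#2\rangle}
\newcommand\CC{\mathbb{C}}
\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cN{\mathcal{N}}
\newcommand\cR{\mathcal{R}}
\newcommand\cU{\mathcal{U}}
\newcommand\sK{\mathsf{K}}
\newcommand\sS{\mathsf{S}}
\newcommand\sC{\mathsf{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title{Noises that make quantum gates programmable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No processor with a finite-dimensional program implements all unitary
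gates, but one does so exactly if each gate is followed by a little
depolarizing noise. We determine all noises with this effect. They are
those for which the operators $A^\dagger A$, with $A$ a linear
combination of Kraus operators, generate the whole positive cone. For
random noise in dimension $d$, this happens exactly from Kraus rank
$d^2-d+1$ on. We also solve the problem for the phase gates of any
Hamiltonian, where the answer can depend on whether a ratio of energy
gaps is rational. Our main tool is a necessary and sufficient condition
for an arbitrary family of channels to have exact finite-dimensional
programs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{P}{rogramming} lets one fixed device perform many
operations. In quantum theory the program is a state, and a family of
channels is called programmable if a single processor, supplied with
states of a finite-dimensional system, implements each member exactly
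and with certainty. A programmable channel can be replaced by its
program in any protocol, so that questions about channels become
questions about states. It is therefore useful to know which families
are programmable.

The first answers were negative. Nielsen and Chuang proved that no
infinite family of unitary gates is programmable~\cite{NC97}. Hillery,
Ziman and Bu\v{z}ek asked which families of noisy channels are, and
showed that phase damping is while amplitude damping is
not~\cite{HZB02}. Most later work allows a probability of
failure~\cite{VMC02,IH09} or an error~\cite{YRC20}. Exact processors are
known for mixtures of finitely many channels and for families with
enough symmetry~\cite{PL17,GBW21}. Recently, Jing \textit{et al.\/} gave
a necessary condition and several sufficient ones for dynamical
semigroups~\cite{JGZ+26}, and Liu and Han found the exact program
dimension of a finite list of amplitude damping channels~\cite{LH26}. We
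know of no general characterization beyond the defining equations of a
processor.

Ji, Wang, Duan, Feng and Ying brought programmability into estimation
theory~\cite{JWD+08}. They showed that a programmable parameter obeys
the standard quantum limit, an argument developed further
in~\cite{Mat10,KD13}. They also observed that noise can undo the theorem
of Nielsen and Chuang. Say that a channel $\cN$ has a \textit{constant
part\/} if
\begin{equation}
  \label{eq:constant}
  \cN(\rho)=\epsilon\,\tr(\rho)\,\rho_0+(1-\epsilon)\,\cN'(\rho)
\end{equation}
for some $\epsilon\in(0,1]$, state $\rho_0$ and channel $\cN'$. For such
a noise, the family of all noisy gates $\cN\circ\cU$ is programmable.
Their processor runs a probabilistic program and outputs $\rho_0$ when
it fails.

Which other noises do this? Some do. The qubit noise
$\cN(\rho)=\frac13\sum_{i=1}^3\sigma_i\rho\sigma_i$ has no constant
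part. Teleport the input through the Choi state of $\cU$, and apply
$\cN$ if the Bell outcome is the trivial one and nothing otherwise. The
result is $\frac14\cN\circ\cU+\frac34\cU\circ\cN$, which equals
$\cN\circ\cU$ because this noise commutes with every gate. The trick
depends on symmetry and says nothing about a general noise.

We answer the question completely. Let $\sC(\cN)$ be the convex cone
generated by the operators $A^\dagger A$, where $A$ runs over linear
combinations of Kraus operators of $\cN$. We prove that the noisy gates
$\cN\circ\cU$ are programmable if and only if $\sC(\cN)$ contains every
positive semidefinite matrix. A constant part becomes necessary when the
noise acts independently on two or more sites. For the gates
$e^{-i\theta H}$ of a single Hamiltonian, we prove that the condition is
that $\sC(\cN)$ contain all translates of some finitely supported
function of $H$.

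These criteria can be compared with the theorem of Zhou and
Jiang~\cite{ZJ21}, which builds on~\cite{FI08}. By that theorem, the
Fisher information of the noisy phase $\theta$ grows only linearly with
the number of uses if and only if $H$ lies in the \emph{linear span} of
$\sC(\cN)$. Thus the span decides the efficiency of estimation, and the
cone decides programmability. For noisy gates, this settles the problem
raised in~\cite{JWD+08} of how far the programmability argument reaches.

The result for all gates comes from a theorem about arbitrary families.
A family is programmable if and only if it extends to a family over a
complex projective manifold, with holomorphic Kraus operators and smooth
positive weights. The weights need not be algebraic or even analytic.
Processors can therefore be assembled from local data by a partition of
unity.

Section~\ref{sec:background} fixes the notation and collects the tools.
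Section~\ref{sec:general} characterizes programmable families. Phase
gates are treated in Section~\ref{sec:phase}, and the family of all
gates in Section~\ref{sec:all}.

\section{Notations and background on channels, programs and polynomials}
\label{sec:background}

In this section we first describe channels and processors through their
Kraus operators. We then state the facts from geometry that will be
used.

\subsection{Kraus spaces, spans and cones}

Channels map states on $\CC^d$ to states on $\CC^{d'}$, and $L$ is the
space of complex $d'\times d$ matrices. We write
$\cU(\rho)=U\rho U^\dagger$ for a unitary $U$. The \textit{Kraus
space\/} $\sK(\cN)\subseteq L$ is the linear span of the Kraus operators
of $\cN$. It can be identified with the support of the Choi matrix, and
its dimension $r$ is the \textit{Kraus rank}. The \textit{Kraus span\/}
and the \textit{Kraus cone\/} are
\begin{equation}
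\begin{split}
  \sS(\cN)&=\spn\{A^\dagger B : A,B\in\sK(\cN)\},\\
  \sC(\cN)&=\Bigl\{\sum\nolimits_i A_i^\dagger A_i : A_i\in\sK(\cN)\Bigr\}.
\end{split}
\end{equation}
The cone spans $\sS(\cN)$. Up to positive factors, its elements are the
effects on the input that can be observed by measuring the environment
of $\cN$.

\begin{lemma}
\label{lem:basic}
Let $\cN$ be a channel.
\begin{enumerate}
\item There is $\delta>0$ such that $\cN-\cR$ is completely positive
  whenever $\cR$ has Kraus operators $B_a\in\sK(\cN)$ with
  $\|\sum_a B_a^\dagger B_a\|\le\delta$.
\item The cone $\sC(\cN)$ is closed.
\item $\cN$ has a constant part if and only if there is $w\ne0$ such
  that $\oprod{w}{v}\in\sK(\cN)$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The unnormalized Choi matrix of $\cR$ has trace at most $d\delta$ and is
supported where that of $\cN$ is positive definite. This gives 1). Any
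completely positive map with Kraus operators in $\sK(\cN)$ can be
written with $r$ of them, and a bound on $\sum_iA_i^\dagger A_i$ bounds
each $A_i$. Hence 2) follows by compactness. The Kraus space of the
constant channel with output $\rho_0$ is spanned by the $\oprod{w}{v}$
with $w$ in the support of $\rho_0$. Together with 1), this gives 3).
\end{IEEEproof}

\subsection{Programmable families}

A family of channels is \textit{programmable\/} if there are a
finite-dimensional space $\cH$ and a channel $\mathcal{G}$ such that
every member equals $\rho\mapsto\mathcal{G}(\pi\otimes\rho)$ for some
state $\pi$ on $\cH$. This is the definition of~\cite{JWD+08}. Nothing
is assumed about how $\pi$ depends on the member.

Finite unions of programmable families are programmable, by adding a
classical label to the program. So are convex hulls, by mixing programs.
After enlarging $\cH$ we may take all programs to be pure. The Kraus
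operators of $\mathcal{G}$ then give finitely many linear maps
$G_a:\cH\to L$ with
\begin{equation}
  \label{eq:processor}
  \sum_a G_a(p)^\dagger G_a(q)=\iprod{p}{q}\,I ,
\end{equation}
and a unit vector $p$ implements the channel with Kraus operators
$G_a(p)$~\cite{HZB02}.

\subsection{Tools from geometry}

A \textit{projective manifold\/} is a connected closed complex
submanifold $X$ of some $\PP^n$. \textit{Smooth\/} means $C^\infty$. We
use three standard facts~\cite{Har77,Ser56}.
\begin{enumerate}
\item[(F1)] A Zariski closed subset of a product of projective varieties
  has Zariski closed projections. A projective variety of positive
  dimension meets every hypersurface.
\item[(F2)] Let $V$ be a holomorphic vector bundle on $X\subseteq\PP^n$.
  For large $q$, it is a quotient of $\mathcal{O}(-q)^{\oplus m}$ for
  some $m$, and every section of $\mathcal{O}(q)$ on $X$ is given by a
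  homogeneous polynomial of degree $q$.
\item[(F3)] On a connected complex manifold, a function that is
  holomorphic in $x$, antiholomorphic in $y$ and zero for $x=y$ vanishes
  identically.
\end{enumerate}

The next lemma is the theorem of Quillen~\cite{Qui68}, in the matrix
form due to Catlin and D'Angelo~\cite{CD99}. We include a short proof by
the kernel method of~\cite{Rez95,FF21}.

\begin{lemma}
\label{lem:quillen}
Let $Q(x)$ be a Hermitian matrix of polynomials of bidegree $(k,k)$ in
$(x,\bar x)$, positive definite on the unit sphere of $\CC^{n+1}$. Then
$Q(x)=B(x)B(x)^\dagger$ on the sphere, for a matrix $B$ of homogeneous
holomorphic polynomials of a common degree.
\end{lemma}

\begin{IEEEproof}
On the sphere, let $T_sf(x)=c_s\int f(y)|\iprod{y}{x}|^{2s}dy$, with
$T_s1=1$. The integral of $(yy^\dagger)^{\otimes(s+k)}$ is proportional
to the sum of all permutation operators. Hence $T_s$ preserves the
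finite-dimensional space of functions of bidegree $(k,k)$. It tends to
the identity there as $s\to\infty$, so $Q_s=T_s^{-1}Q$ exists and is
positive definite for large $s$. Take
$B(x)=(I\otimes x^{\otimes s})^T\Omega^{1/2}$, where
$\Omega=c_s\int Q_s(y)\otimes(\bar yy^T)^{\otimes s}dy\ge0$.
\end{IEEEproof}

Represent points of $X$ by unit vectors $x$. Let $R$ be the algebra of
real functions on $X$ that are polynomials in the real and imaginary
parts of the entries of $xx^\dagger$. It is dense in the continuous
functions by the Stone--Weierstrass theorem.

\begin{lemma}
\label{lem:flat}
Consider a finite homogeneous linear system with coefficients in $R$.
Every smooth solution on $X$ is a finite sum $\sum_jc_jF_j$, where the
$c_j$ are smooth real functions and the $F_j$ are solutions with entries
in $R$.
\end{lemma}

\begin{IEEEproof}
As a real algebraic variety $X$ is nonsingular, so the local ring of $R$
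at $x$ has the same completion as the ring of real analytic germs at
$x$. The latter ring is therefore flat over
$R$~\cite[Thm.~22.4]{Mat86}. By Malgrange's theorem, the ring of smooth
germs is flat over the ring of analytic germs~\cite[Ch.~VI]{Mal66}, and
hence over $R$. The equational criterion of
flatness~\cite[Thm.~7.6]{Mat86} gives the required sum near each $x$,
with solutions $F_j$ defined on all of $X$. A finite partition of unity
joins these sums.
\end{IEEEproof}

\section{A characterization of programmable families}
\label{sec:general}

A processor accepts every state of its program space, including states
that program no member of the given family. Its Kraus operators depend
holomorphically on the program, which ranges over a compact complex
manifold. We first turn this remark into a necessary condition, and then
prove a converse.

\subsection{An obstruction at complex values of the parameter}

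Let $\Gr(r,L)$ be the complex projective variety of $r$-dimensional
subspaces of $L$.

\begin{theorem}
\label{thm:closure}
Let $Z\subseteq\Gr(r,L)$ be the Zariski closure of the Kraus spaces of a
programmable family of Kraus rank $r$. Then every $\sK\in Z$ contains
the Kraus space of some channel.
\end{theorem}

\begin{IEEEproof}
The pairs $([p],\sK)$ with $G_a(p)\in\sK$ for all $a$ form a Zariski
closed subset of $\PP(\cH)\times\Gr(r,L)$. Its projection to $\Gr(r,L)$
is closed by (F1). It contains the Kraus spaces of the family, and so it
contains $Z$. For $\sK\in Z$, take the channel implemented by a
corresponding unit vector $p$.
\end{IEEEproof}

The two classical impossibility results follow at once. For infinitely
many unitary gates, $Z\subseteq\PP(L)$ has positive dimension. It thus
contains a singular matrix, which cannot be the only Kraus operator of a
channel. For infinitely many amplitude damping channels, $Z$ is the line
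of spaces
\begin{equation}
  \spn\{s\oprod00+t\oprod11,\ \oprod01\},\qquad [s:t]\in\PP^1 .
\end{equation}
At $s=0$ all these operators annihilate $\ket0$.

Kraus spaces alone cannot decide programmability in general, however.
Let $\mathcal{D}_\eta(\rho)=\eta\rho+(1-\eta)\sigma_3\rho\sigma_3$. The
families $\{\cU\circ\mathcal{D}_\eta\}_U$ have the same Kraus spaces for
all $0<\eta<1$, and for $\eta=1/2$ the state $U\ket0\otimes U\ket1$ is a
program. For any $\eta$, the Kraus operators produced by a processor
have the form $U\diag(\alpha_a,\beta_a)$, where $\alpha,\beta$ are unit
vectors depending on $U$ with $\iprod{\alpha}{\beta}=2\eta-1$. Take
$U_n=e^{i\sigma_2/n}$. An off-diagonal entry of
Eq.~\eqref{eq:processor} gives $\iprod{\alpha(U_n)}{\beta(U_m)}=0$ for
$n\ne m$. Passing to a convergent subsequence forces $\eta=1/2$. An
exact criterion must therefore take the weights of the Kraus operators
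into account.

\subsection{Complete families are programmable}

Let $V$ be a holomorphic vector bundle on a projective manifold $X$, and
let $\Gamma:V\to L$ be holomorphic and linear on each fiber. In a local
holomorphic frame $e_i$, this is just a list of holomorphic operators
$K_i(x)=\Gamma(e_i(x))$. For a Hermitian element
$M=\sum_{i,j}M_{ij}\,e_i\otimes\bar e_j$ of $V_x\otimes\bar V_x$, put
\begin{equation}
\begin{split}
  \cE_{x,M}(\rho)&=\sum_{i,j}M_{ij}\,K_i(x)\rho K_j(x)^\dagger,\\
  \Phi_x(M)&=\sum_{i,j}M_{ij}\,K_j(x)^\dagger K_i(x).
\end{split}
\end{equation}
Neither depends on the frame. We call $M$ an \textit{admissible
weight\/} at $x$ if it is positive definite and $\Phi_x(M)=I$, so that
$\cE_{x,M}$ is a channel. A \textit{complete family\/} is a family
$\{\cE_{x,M(x)}:x\in X\}$ in which $M(x)$ is admissible for every $x$
and depends smoothly on $x$.

\begin{theorem}
\label{thm:complete}
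A family of channels is programmable if and only if it is contained in a
complete family.
\end{theorem}

\begin{IEEEproof}
Given a processor with maps $G_1,\dots,G_m$, take $X=\PP(\cH)$, the
fibers $V_{[p]}=(\CC p)^m$ and
$\Gamma(p_1,\dots,p_m)=\sum_aG_a(p_a)$. In the frame given by a unit
vector $p$, take $M=I$. This complete family contains every channel with
a pure program. We prove the converse in four steps.

\textit{Step 1: polynomial Kraus operators.} By (F2), there is a
surjection $\varphi:\mathcal{O}(-q)^{\oplus m}\to V$ such that
$\Gamma\circ\varphi$ is given by homogeneous polynomials
$K_1,\dots,K_m$ of degree $q$ with values in $L$. Transport $M(x)$ to
$(\ker\varphi_x)^\perp$ and add the orthogonal projector onto
$\ker\varphi_x$. The new weight is smooth and admissible, and it defines
the same channel. A unit vector $x$ identifies the new fiber with
$\CC^m$ up to a phase. We may thus regard $M$ as a smooth positive
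definite $m\times m$ matrix on $X$, and $\Phi_x$ has coefficients in
$R$.

\textit{Step 2: polynomial weights.} The condition $\Phi_x(F)\in\RR I$
on a Hermitian matrix $F$ is a homogeneous linear system over $R$.
Lemma~\ref{lem:flat} gives $M=\sum_{j=1}^sc_jF_j$ with polynomial
solutions $F_j$. By compactness, there is $\delta>0$ such that
$M(x)+\sum_jt_jF_j(x)$ is positive definite for all $x$ and all
$|t_j|\le2\delta$. Choose $b_j\in R$ with $|b_j-c_j|\le\delta$ on $X$,
and define
\begin{equation}
  M_\tau=\sum_{j=1}^s(b_j+\tau_j\delta)F_j,\qquad \tau\in\{\pm1\}^s .
\end{equation}
Each $M_\tau$ is polynomial and positive definite, and
$\Phi_x(M_\tau(x))=\kappa_\tau(x)I$ for a scalar $\kappa_\tau(x)$. This
scalar is positive because the $K_i(x)$ are not all zero.

The vector $(c_j(x))_j$ lies in the cube with vertices
$(b_j(x)+\tau_j\delta)_j$. Hence $M(x)=\sum_\tau\lambda_\tau M_\tau(x)$
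with $\lambda_\tau\ge0$, and applying $\Phi_x$ gives
$\sum_\tau\lambda_\tau\kappa_\tau(x)=1$. So $\cE_{x,M(x)}$ is exactly a
convex combination of the channels
\begin{equation}
  \label{eq:vertex}
  \cE_{x,M_\tau(x)}/\kappa_\tau(x).
\end{equation}
As there are finitely many $\tau$, it suffices to program these channels
for one fixed $\tau$.

\textit{Step 3: a holomorphic dilation.} Extend $M_\tau$ to a Hermitian
polynomial matrix on the unit sphere of $\CC^{n+1}$. Add
$C\sum_l|f_l(x)|^2I$, where the $f_l$ are homogeneous polynomials whose
common zero set is $X$. For large $C$ the sum is positive definite on
the whole sphere, and it is unchanged over $X$. Make it bihomogeneous
using powers of $\|x\|^2$. Lemma~\ref{lem:quillen} gives
$M_\tau(x)=B(x)B(x)^\dagger$ for unit vectors $x$ over $X$. Define the
homogeneous holomorphic operator
\begin{equation}
  W(x)=\sum_{i,a}B_{ia}(x)\,K_i(x)\otimes\ket a .
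\end{equation}
For unit $x$ over $X$, it satisfies $W(x)^\dagger W(x)=\kappa_\tau(x)I$,
and tracing out the last factor of $W(x)\rho W(x)^\dagger$ gives
$\cE_{x,M_\tau(x)}(\rho)$.

\textit{Step 4: the processor.} Put $p(x)=W(x)\ket0$. The nonzero
vectors over $X$ form a connected complex manifold, on which
\begin{equation}
  \label{eq:polar}
  W(y)^\dagger W(x)=\iprod{p(y)}{p(x)}\,I
\end{equation}
holds for $x=y$. By (F3) it holds for all $x,y$. Let $\cH$ be the span
of the vectors $p(x)$, which has finite dimension.
Eq.~\eqref{eq:polar} says that $p(x)\otimes\psi\mapsto W(x)\psi$
preserves inner products, so it extends to an isometry on
$\cH\otimes\CC^d$. Apply this isometry and trace out the last factor.
The program $p(x)/\|p(x)\|$ then implements the channel in
Eq.~\eqref{eq:vertex}.
\end{IEEEproof}

\subsection{A pointwise test}

When the trace condition has constant rank, smooth weights come for
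free.

\begin{lemma}
\label{lem:pointwise}
Suppose that every $x\in X$ has an admissible weight, and that the rank
of $\Phi_x$ is constant. Then for any compact set of pairs $(x,M)$ with
$M$ admissible at $x$, the channels $\cE_{x,M}$ form a programmable
family.
\end{lemma}

\begin{IEEEproof}
The solutions of $\Phi_x(M)=I$ form a smooth affine bundle over $X$. The
admissible weights are an open subset of it with nonempty convex fibers.
By a partition of unity, each admissible pair lies on a global smooth
admissible section.

Given such a pair $(x_0,M_0)$, choose a full-dimensional simplex of
admissible weights in the fiber over $x_0$, with $M_0$ in its interior.
Pass a section through each vertex. The fiberwise convex hull of these
sections contains a neighborhood of $(x_0,M_0)$ in the affine bundle,
and its channels are programmable by Theorem~\ref{thm:complete}.
Finitely many such neighborhoods cover the compact set.
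\end{IEEEproof}

This gives a partial converse of Theorem~\ref{thm:closure}. A compact
family of Kraus rank $r$ is programmable if every $\sK\in Z$
\emph{equals} the Kraus space of a channel, and these channels have
Kraus spans of the same dimension. To see this, resolve the
singularities of each component of $Z$~\cite{Hir64}, let $V$ be the
pullback of the tautological bundle, and use the Choi matrices as
weights.

\section{Programmability of noisy phase gates}
\label{sec:phase}

We now turn to the standard model of phase estimation. Let
$H=\sum_{j=1}^sh_jP_j$ be a spectral decomposition with distinct $h_j$,
and let $U_\theta=e^{-i\theta H}$. The parameter ranges over any
interval $\Theta$ of positive length. For a function $k$ on $\RR$, write
$k(H+t)=\sum_jk(h_j+t)P_j$. Here the processor can be written down. Its
program is a bounded phase reference of the usual
kind~\cite{VMC02,BRS07}, and the noise hides the edges of its spectrum.

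\begin{theorem}
\label{thm:phase}
The family $\{\cN\circ\cU_\theta:\theta\in\Theta\}$ is programmable if
and only if there is a nonzero, finitely supported $k:\RR\to[0,\infty)$
such that
\begin{equation}
  \label{eq:translates}
  k(H+t)\in\sC(\cN)\quad\text{for all }t\in\RR .
\end{equation}
If $h_2-h_1,\dots,h_s-h_1$ are linearly independent over $\mathbb{Q}$,
this holds if and only if $P_j\in\sC(\cN)$ for every $j$.
\end{theorem}

\begin{IEEEproof}
Suppose that a processor exists. The conditions
\begin{equation}
  \label{eq:system}
  G_a(p)\,e^{i\theta H}\in\sK(\cN)\quad\text{for all }a
\end{equation}
form a homogeneous linear system for $p$. Its coefficients lie in the
integral domain of finite sums $\sum_\omega c_\omega e^{-i\omega\theta}$
with real $\omega$. There is a nonzero solution for each
$\theta\in\Theta$, so all minors of order $\dim\cH$ vanish on $\Theta$,
and hence identically. Solving over the field of fractions and clearing
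denominators, we get a nonzero solution
$p(\theta)=\sum_\omega p_\omega e^{-i\omega\theta}$ with finitely many
terms. The coefficient of $e^{-it\theta}$ in Eq.~\eqref{eq:system} is
\begin{equation}
  B_{a,t}=\sum_jG_a(p_{h_j+t})P_j ,
\end{equation}
and it lies in $\sK(\cN)$ by the independence of exponentials.
Eq.~\eqref{eq:processor} gives
$\sum_aB_{a,t}^\dagger B_{a,t}=\sum_j\|p_{h_j+t}\|^2P_j$. Thus
$k(\omega)=\|p_\omega\|^2$ satisfies Eq.~\eqref{eq:translates}.

Conversely, let $k$ be given, with $\sum_\omega k(\omega)=1$. The $h_j$
and the support of $k$ generate a subgroup of $\RR$ isomorphic to some
$\mathbb{Z}^\nu$. Let $\Delta$ be a cube of side $n$ in this group, and
put
\begin{equation}
  k_n(\omega)=\frac1{|\Delta|}\sum_{u\in\Delta}k(\omega-u).
\end{equation}
By convexity $k_n$ also satisfies Eq.~\eqref{eq:translates}, and
$\sum_tk_n(H+t)=I$. Let $T$ be the set of $t$ such that
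$h_j+t-\omega\in\Delta$ for all $j$ and all $\omega$ in the support of
$k$. Then $k_n(H+t)=I/|\Delta|$ for $t\in T$, and $|T|/|\Delta|\to1$ as
$n\to\infty$.

For $t\notin T$, choose a completely positive map $\cR_t$ with Kraus
operators $B_{a,t}\in\sK(\cN)$ such that
\begin{equation}
  \label{eq:effect}
  \sum_aB_{a,t}^\dagger B_{a,t}=k_n(H+t).
\end{equation}
Only finitely many of these maps are nonzero. Let $\cR$ be their sum.
The right sides of Eq.~\eqref{eq:effect} add up to $(1-|T|/|\Delta|)I$,
so $\cN-\cR$ is completely positive for large $n$ by
Lemma~\ref{lem:basic}. For $t\in T$, put $\cR_t=(\cN-\cR)/|T|$. Now
Eq.~\eqref{eq:effect} holds for the Kraus operators of every $\cR_t$,
and $\sum_t\cR_t=\cN$.

Use the program
$\sum_\omega\sqrt{k_n(\omega)}\,e^{-i\omega\theta}\ket\omega$. The
isometry $\ket\omega\otimes P_j\psi\mapsto\ket{\omega-h_j}\otimes
P_j\psi$ takes the program and the input $\psi$ to
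\begin{equation}
  \sum_te^{-it\theta}\ket t\otimes k_n(H+t)^{1/2}U_\theta\psi .
\end{equation}
Measure $t$. On the support of $k_n(H+t)$, apply the channel with Kraus
operators $B_{a,t}\,k_n(H+t)^{-1/2}$. Since $B_{a,t}$ vanishes on the
kernel of $k_n(H+t)$, the overall map is
$\sum_t\cR_t\circ\cU_\theta=\cN\circ\cU_\theta$.

For the last claim, if all $P_j$ lie in $\sC(\cN)$, let $k$ be supported
at one point. For the other direction fix $j$. By independence, there is
a $\mathbb{Q}$-linear map $\lambda:\RR\to\RR$ with $\lambda(h_i-h_j)=1$
for all $i\ne j$. If $\omega$ maximizes $\lambda$ on the support of $k$,
then $k(H+\omega-h_j)=k(\omega)P_j$.
\end{IEEEproof}

For example, let $\cN$ be amplitude damping of a strength strictly
between $0$ and $1$, and let $H=\sigma_3$. No nonzero element of
$\sK(\cN)$ annihilates $\ket1$, so $\oprod00\notin\sC(\cN)$. This phase
is not programmable, although $H\in\sS(\cN)$.

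The independence assumption cannot be dropped. Take a qutrit with
$H=\diag(0,a,a+b)$, where $a,b>0$. Let $\cN$ be the unsharp energy
measurement with Kraus operators $\ket l\otimes\Pi_l/\sqrt2$, where
$\Pi_l$ runs over
\begin{equation}
  P_1,\quad P_1+P_2,\quad P_2+P_3,\quad P_3 .
\end{equation}
The Kraus cone is generated by these four projectors. It consists of the
matrices $\diag(x_1,x_2,x_3)\ge0$ with $x_2\le x_1+x_3$, and so it does
not contain $P_2$. If $a/b$ is irrational, the family is therefore not
programmable. If $a/b$ is rational, rescale $a$ and $b$ to integers and
let $k$ be the indicator of $\{0,\dots,a+b-1\}$. Whenever $\omega$ lies
in this set, so does $\omega-a$ or $\omega+b$, which is
Eq.~\eqref{eq:translates}. Hence \emph{this family is programmable if
and only if the ratio of the two gaps is rational}. In both cases
$H\in\sS(\cN)$, and the standard quantum limit holds.

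\section{Programmability of all noisy gates}
\label{sec:all}

We can now answer the question of the introduction. After that we
explain when a constant part is needed, and work out the criteria for
qubits and for random noise.

\subsection{The Kraus cone decides}

\begin{theorem}
\label{thm:all}
For any channel $\cN$, the following are equivalent.
\begin{enumerate}
\item The family $\{\cN\circ\cU:U\in\mathrm{U}(d)\}$ is programmable.
\item The same holds with $U$ restricted to some set of positive Haar
  measure.
\item $\sC(\cN)$ contains every positive semidefinite matrix.
\item For every $v\in\CC^d$ there is $w\ne0$ with
  $\oprod{w}{v}\in\sK(\cN)$.
\end{enumerate}
\end{theorem}

Condition 4) differs from having a constant part only in the order of
the quantifiers. It says that for each pure input $v$, some outcome of a
measurement on the environment can occur for $v$ but never for a state
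orthogonal to $v$.

\begin{IEEEproof}
Write $\sK=\sK(\cN)$. Clearly 1) implies 2).

Assume 2), and let $Z$ be as in Theorem~\ref{thm:closure}. The
invertible matrices $g$ with $\sK g\in Z$ form a Zariski closed subset
of $\mathrm{GL}(d,\CC)$. A polynomial that vanishes on a subset of
$\mathrm{U}(d)$ of positive measure vanishes on $\mathrm{U}(d)$ by
analyticity, and hence on all matrices. So $\sK g\in Z$ for every
invertible $g$. Theorem~\ref{thm:closure} gives $A_i\in\sK$ with
$\sum_ig^\dagger A_i^\dagger A_ig=I$, that is,
$(gg^\dagger)^{-1}\in\sC(\cN)$. As the cone is closed, 3) follows.

If $\sum_iA_i^\dagger A_i=\oprod vv$, then each $A_i$ has the form
$\oprod wv$. Thus 3) implies 4).

Assume 4). We construct a bundle to which Lemma~\ref{lem:pointwise}
applies. For a row vector $\xi$, consider the linear map
$w\mapsto w\xi+\sK$ from $\CC^{d'}$ to $L/\sK$. Its entries are linear
in $\xi$, and it is never injective. It therefore has a nonzero kernel
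vector over the field of rational functions of $\xi$. Clear denominators
and take a nonzero homogeneous component. This gives a nonzero
homogeneous polynomial map $w(\xi)$, of some degree $\ell$, with
\begin{equation}
  \label{eq:kernel}
  w(\xi)\,\xi\in\sK\quad\text{for all }\xi .
\end{equation}
Let $\mathcal{W}$ be the space of all homogeneous polynomial maps of
degree $\ell$ from row vectors to $\CC^{d'}$.

We claim that there are row vectors $\xi_1,\dots,\xi_m$ with the
following property. For every nonzero $f\in\mathcal{W}$, the cone
generated by
\begin{equation}
  \label{eq:frame}
  \{\xi_i^\dagger\xi_i : f(\xi_i)\ne0\}
\end{equation}
contains $I$ in its interior among the Hermitian matrices. For a single
$f$, start with any finite list whose cone has $I$ in its interior. This
condition is open, so a small perturbation moves the list off the zero
set of $f$. The new list also serves all maps near $f$. Since
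$\PP(\mathcal{W})$ is compact, the union of finitely many lists serves
every $f$.

Let $X=\PP(\mathcal{W})\times\PP(L^r)$. Over a point $([f],[D])$, with
$D=(D_1,\dots,D_r)$, take the fiber $(\CC f)^m\oplus(\CC D)^r$. Define
$\Gamma$ so that the frame given by $f$ and $D$ has the operators
\begin{equation}
  f(\xi_1)\xi_1,\ \dots,\ f(\xi_m)\xi_m,\quad D_1,\ \dots,\ D_r .
\end{equation}
The matrices in Eq.~\eqref{eq:frame} span the Hermitian matrices, so
$\Phi_x$ is surjective at every point. For small $t>0$, the claim also
gives $\mu_i\ge0$ such that
\begin{equation}
  I-t\,\Phi_x(I_{m+r})=\sum_i\mu_i\|f(\xi_i)\|^2\,\xi_i^\dagger\xi_i .
\end{equation}
Then $\diag(t+\mu_1,\dots,t+\mu_m)\oplus tI_r$ is an admissible weight.
Both hypotheses of Lemma~\ref{lem:pointwise} hold.

It remains to find the noisy gates in this bundle. Let $A_1,\dots,A_r$
be linearly independent Kraus operators of $\cN$. For a unitary $U$, let
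$x_U$ be the point with $f(\xi)=w(\xi U^\dagger)$ and $D_j=A_jU$.
Eq.~\eqref{eq:kernel} shows that $f(\xi_i)\xi_i\in\sK U$, so
\begin{equation}
  f(\xi_i)\xi_i=\sum_{j=1}^rc_{ji}(U)\,A_jU
\end{equation}
for a continuous $r\times m$ matrix $c(U)$. For a small $t>0$,
independent of $U$, the weight
\begin{equation}
  M_U=tI_m\oplus\bigl(I_r-t\,c(U)c(U)^\dagger\bigr)
\end{equation}
is positive definite. The two terms proportional to $t$ cancel in
$\cE_{x_U,M_U}$, which leaves $\cN\circ\cU$. The pairs $(x_U,M_U)$ are
thus admissible, and they form a compact set. Lemma~\ref{lem:pointwise}
gives 1).
\end{IEEEproof}

\subsection{On two sites a constant part is necessary}

The argument of~\cite{JWD+08} applies to arbitrary channels as well as
to gates. In that generality its hypothesis cannot be weakened.

\begin{theorem}
\label{thm:constant}
For any channel $\cN$ and any $n\ge2$, the following are equivalent.
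\begin{enumerate}
\item $\cN$ has a constant part.
\item For every $m$, the family of all $\cN\circ\cE$, with $\cE$ a
  channel from $\CC^m$ to $\CC^d$, is programmable.
\item The family $\{\cN^{\otimes n}\circ\cU:U\in\mathrm{U}(d^n)\}$ is
  programmable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
That 1) implies 2) is shown in~\cite[Sec.~IV-D]{JWD+08}. It also implies
3), because $\cN^{\otimes n}$ then has a constant part.

Each of 2) and 3) makes all gates programmable under a noise
$\cN\otimes\cN_2$, where $\cN_2$ has input dimension at least $d$. For
2), take $m=d^2$, $\cE=\tr_2\circ\,\cU$ and $\cN_2=\tr$. For 3), take
$\cN_2=\cN^{\otimes(n-1)}$. Apply Theorem~\ref{thm:all} with
$v=\sum_{i=0}^{d-1}\ket i\ket i$. It gives $u\ne0$ with
$\oprod uv\in\sK(\cN)\otimes\sK(\cN_2)$. Choose $l$ such that
$w=(I\otimes\bra l)u\ne0$. For each $i<d$,
\begin{equation}
  \oprod wi=(I\otimes\bra l)\,\oprod uv\,(I\otimes\ket i)\in\sK(\cN),
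\end{equation}
and Lemma~\ref{lem:basic} gives 1).
\end{IEEEproof}

\subsection{Qubit noise and random noise}

Call $\cN$ \textit{enabling\/} if it satisfies the conditions of
Theorem~\ref{thm:all}.

\begin{theorem}
\label{thm:rank}
Let $\cN$ be a channel on $\CC^d$, $d\ge2$, of Kraus rank $r$.
\begin{enumerate}
\item If $r\ge d^2-d+1$, then $\cN$ is enabling.
\item For $d=2$, it is enabling if and only if $r\ge3$ or its output is
  independent of its input.
\item Let $\cN$ come from a Haar random isometry
  $\CC^d\to\CC^d\otimes\CC^r$, with $r\le d^2$. Almost surely, its Kraus
  span is full if and only if $r\ge d$, it is enabling if and only if
  $r\ge d^2-d+1$, and it has a constant part if and only if $r=d^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $v\ne0$, the matrices $\oprod wv$ form a space of dimension $d$. It
meets $\sK(\cN)$ nontrivially when $r+d>d^2$. This proves 1).

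For 2), let $\cN$ be enabling with $r\le2$. Its Kraus space is spanned
by two matrices $\oprod{w_0}{0}$ and $\oprod{w_1}{1}$, and it contains a
nonzero matrix $\ket w(\bra0+\bra1)$. Then $w_0$ and $w_1$ are both
parallel to $w$, and the output is constant. The converse follows from
1) and Lemma~\ref{lem:basic}.

For 3), the Kraus operators can be taken to be
$E_i(\sum_jE_j^\dagger E_j)^{-1/2}$, with independent complex Gaussian
matrices $E_i$. All three properties are unchanged when the Kraus space
is multiplied on the right by an invertible matrix. We may thus test
them on the uniformly random subspace $\sK=\spn\{E_i\}$.

The products $E_i^\dagger E_j$ span at most $r^2$ dimensions. For
$r\ge d$ they span all matrices if the $E_i$ include
$\oprod00,\dots,\oprod0{d-1}$. So some minor of order $d^2$ is a nonzero
polynomial, and the span is full almost surely. If $r\le d^2-d$, then
$\sK$ almost surely contains no nonzero $\oprod w0$. If $r<d^2$, then
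almost surely some invertible matrix is orthogonal to $\sK$, and no
$w\ne0$ has $\oprod wv\in\sK$ for all $v$. For $r=d^2$ we have $\sK=L$.
\end{IEEEproof}

Table~\ref{tab:summary} compares the three thresholds. In the whole
range $d\le r\le d^2-d$, almost every noise imposes the standard quantum
limit on every phase, and yet no set of gates of positive measure
becomes programmable.

\begin{table}[!ht]
  \renewcommand\arraystretch{1.4}
  \centering
  \begin{tabular}{|l||c|c|}
  \hline
  Effect of the noise & Exact condition & Random noise\\
  \hline
  No Heisenberg scaling~\cite{ZJ21} & full Kraus span & $r\ge d$\\
  \hline
  All gates programmable & full Kraus cone & $r>d^2-d$\\
  \hline
  All channels programmable & constant part & $r=d^2$\\
  \hline
  \end{tabular}
  \caption{Three effects of a noise of Kraus rank $r$ in dimension $d$}
  \label{tab:summary}
\end{table}

\section{Conclusions}

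We have characterized the families of channels that have exact
finite-dimensional programs: they are the subsets of complete families.
For a gate followed by a fixed noise, programmability is decided by the
Kraus cone of the noise, both for a single Hamiltonian and for the full
unitary group. The noises that undo the no-programming theorem form a
strictly larger class than those with a constant part, and the two
notions coincide for independent noise on two or more sites.

Several questions remain. Our proofs use compactness and do not give the
smallest program dimension. Theorem~\ref{thm:complete} is not an
algorithm, and we do not know whether programmability of a semialgebraic
family is decidable. Finally, the dephasing example in
Section~\ref{sec:general} shows that for noise acting \emph{before} the
gate, the answer does not depend on the Kraus space alone. An explicit
criterion for that order would be of interest.

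\end{document}
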